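\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\hat}{\widehat}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Size of the Subvector Anderson-Rubin Test that Conditions on the Second-Smallest Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In the homoskedastic linear instrumental variables model, \citet{HW} (HW) propose a subvector Anderson-Rubin ($AR$) test that evaluates the critical value function of \citet{GKM} (GKM) at the second-smallest eigenvalue of a non-central Wishart matrix. Their main theorem, which rests on a limit result and on simulations, states that this test has correct size. We give a proof of the limit result in a few lines. The size theorem cannot be proved at full strength, because it is false. With the tabulated 5\% critical values the null rejection probability can exceed $0.0505$, and with exact conditional quantiles the test over-rejects at every nominal level. We prove two corrected versions without simulation. A closed-form critical value that conditions on the same eigenvalue has exactly the nominal size, at all levels and in all dimensions. With the exact GKM quantiles, the size is at most a constant times the nominal level, where the constant depends only on the number of parameters not under test.
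\end{abstract}

\noindent{\small\textbf{JEL Classification:} C12, C26.}

\noindent{\small\textbf{Keywords:} Weak Instruments, Subvector $AR$ Test, Size, Non-central Wishart Distribution, Zonal Polynomials.}

\section{Introduction}

In the homoskedastic linear instrumental variables model, the subvector $AR$ statistic is the smallest eigenvalue of a $p\times p$ non-central Wishart matrix. Chi-square critical values control size \citep{GKMC}, but are conservative when the parameters not under test are weakly identified. \citet{GKM} (GKM) lower the critical value by conditioning on the largest eigenvalue, and \citet{HW} (HW) lower it further by conditioning on the second-smallest one.

HW argue for correct size in three steps. Their Proposition 1 shows that the problem reduces to the case $p=2$ when the $p-2$ largest noncentrality eigenvalues diverge. They then use numerical examples to argue that this limit is least favourable. For the limit itself they invoke Theorem 2 of GKM, which was also verified numerically. The conclusion is their Theorem 1.

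We set out to replace this argument by a simple proof. For HW's Proposition 1 we do so in full: inverting the Wishart matrix turns the diverging eigenvalues into zeros, and the result follows by continuity. For their Theorem 1 no proof is possible, as we show that the test over-rejects. The excess we exhibit is small. It is present for $p=2$, and so contradicts Theorem 2 of GKM as well. We then prove that conditioning on the second-smallest eigenvalue does give correct size after a change of critical value function, and we bound the size of the test with the exact GKM quantiles. We neither prove nor refute HW's claim that the limit is least favourable.

The reduction in dimension under diverging singular values also appears in the asymptotic analysis of \citet[Proposition 5]{GKM24}. Conditioning one singular value on all the others, as we do below, is used for rank tests by \citet{CTT}. \citet{Matsuda} shows that the Wishart eigenvalues are jointly stochastically increasing in the noncentrality eigenvalues. That result does not settle the present question, since rejection requires one eigenvalue to be large relative to another. Our positive results use the eigenvalue density of \citet{James} and two general facts about zonal polynomials. They use no result of HW and none of the size results of GKM.

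Section \ref{sec:fs} sets out the model, and Section \ref{sec:cv} the critical values. Section \ref{sec:limit} proves the limit result, Section \ref{sec:over} gives the counterexamples, and Section \ref{sec:size} the corrected size results. Section \ref{sec:conc} concludes.

\section{Finite Sample Analysis}
\label{sec:fs}

The model is that of GKM and HW,
\[
y=X\beta+W\gamma+\varepsilon,\qquad X=Z\Pi_X+V_X,\qquad W=Z\Pi_W+V_W,
\]
with $k$ fixed instruments $Z$ of full column rank, $\gamma\in\mathbb{R}^{m_W}$, and i.i.d.\ normal errors. Write
\[
p:=m_W+1,\qquad d:=k-m_W\geq1.
\]
To test $H_0:\beta=\beta_0$, let $y_0=y-X\beta_0$, and let $\Omega(\beta_0)$ be the known, positive definite covariance matrix of the reduced-form errors of $(y_0,W)$. Let $\hat\kappa_1\geq\ldots\geq\hat\kappa_p$ be the eigenvalues of $(y_0,W)'P_Z(y_0,W)\Omega(\beta_0)^{-1}$, where $P_Z=Z(Z'Z)^{-1}Z'$. The test statistic is $AR_n(\beta_0)=\hat\kappa_p$.

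Like HW, we start from the canonical form in Section 2 of GKM. The $\hat\kappa_j$ are the eigenvalues of $\Xi'\Xi\sim\mathcal{W}_p(k,I_p,\mathcal{M}'\mathcal{M})$, where the $k\times p$ matrix $\Xi-\mathcal{M}$ has independent $\mathcal{N}(0,1)$ entries. Their distribution depends only on the eigenvalues $\kappa_1\geq\ldots\geq\kappa_p$ of $\mathcal{M}'\mathcal{M}$. Under $H_0$ we have $\kappa_p=0$, and the other $\kappa_j$ are unrestricted. The size of a test is the supremum of its null rejection probability (NRP) over these nuisance parameters.

\subsection{Conditional Critical Values}
\label{sec:cv}

Let $f_d$ and $G_d$ be the density and cdf of the $\chi^2_d$ distribution. Following \citet{Muirhead78}, GKM approximate the law of the smallest eigenvalue, given a conditioning eigenvalue $r$, by the law $\PP^*_r$ with density proportional to
\begin{equation}
f_d(x)\,(r-x)^{1/2},\qquad 0<x<r.\label{eq:gkm}
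\end{equation}
Their critical value function $c_{1-\alpha}(r,d)$ can be read in two ways, and we treat both. The \emph{exact} version is the $1-\alpha$ quantile of $\PP_r^*$, which is continuous in $r$. The \emph{tabulated} version, used by HW, interpolates linearly between rounded-up quantiles on a grid.

For $\alpha=0.05$ and $d=4$, the entries of Table 1 in GKM, reproduced as Table 1 in \citet{GKM24}, are increasing. The last two finite grid points are
\[
c_{0.95}(57.4,4)=9.4,\qquad c_{0.95}(1000,4)=9.48.
\]
For $r>1000$ we allow any value up to $G_4^{-1}(0.95)=9.4877\ldots$. The tabulated function therefore satisfies, for all $r\geq0$,
\begin{equation}
c_{0.95}(r,4)\leq\bar c(r):=\min\{9.4+0.00009\,r,\ 9.49\}.\label{eq:cbar}
\end{equation}

\subsection{Conditioning on Second-Smallest Eigenvalue}
\label{sec:limit}

The test of HW is
\[
\phi_{c_{p-1}}:=\mathbf{1}\left[\hat\kappa_p>c_{1-\alpha}(\hat\kappa_{p-1},d)\right].
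\]
Their Theorem 1 states that, for $\alpha\in\{0.10,0.05,0.01\}$ and $d\in\{1,\ldots,20\}$,
\begin{equation}
NRP(\kappa_1,\ldots,\kappa_{p-2},\kappa_{p-1})\leq NRP(\infty,\ldots,\infty,\kappa_{p-1})\leq\alpha,\label{eq:claim}
\end{equation}
and hence that $\phi_{c_{p-1}}$ has correct size. The middle term is identified by their Proposition 1, which is the case $s=2$, $\kappa_p=0$ of the following result.

\begin{prop}
\label{prop:limit}
Let $1\leq s<p$. Let $\kappa_1,\ldots,\kappa_{p-s}\to\infty$ at arbitrary rates, with the other $\kappa_j$ fixed. Then $\hat\kappa_{p-s}\to\infty$ in probability, and $(\hat\kappa_{p-s+1},\ldots,\hat\kappa_p)$ converges in distribution to the ordered eigenvalues of
\[
\Xi^{*\prime}\Xi^*\sim\mathcal{W}_s\big(k-p+s,\,I_s,\,\diag(\kappa_{p-s+1},\ldots,\kappa_p)\big).
\]
\end{prop}

\begin{proof}
Take $\mathcal{M}_{jj}=\sqrt{\kappa_j}$, with zeros elsewhere, and hold the noise $\Xi-\mathcal{M}$ fixed. With $\Lambda=\diag(\kappa_1^{-1/2},\ldots,\kappa_{p-s}^{-1/2},I_s)$,
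\[
\Xi\Lambda\to\begin{pmatrix}I_{p-s}&B\\0&\Xi^*\end{pmatrix},
\]
where $B$ and $\Xi^*$ make up the last $s$ columns of $\Xi$. Almost surely $\Xi^*$ has full column rank, and then the partitioned inverse formula gives
\[
(\Xi'\Xi)^{-1}=\Lambda\left\{(\Xi\Lambda)'(\Xi\Lambda)\right\}^{-1}\Lambda\to\begin{pmatrix}0&0\\0&(\Xi^{*\prime}\Xi^*)^{-1}\end{pmatrix}.
\]
The eigenvalues on the left are the $1/\hat\kappa_j$, and ordered eigenvalues are continuous.
\end{proof}

\subsection{Over-Rejection}
\label{sec:over}

Write $\kappa=\kappa_{p-1}$, and let $r>x$ be the two eigenvalues in the limit with $s=2$ and $\kappa_p=0$. For $p=2$ they are simply $\hat\kappa_1$ and $\hat\kappa_2$. Let $w$ be the squared length of the first column of $\Xi^*$. Split the squared length of the second column, which has mean zero, into the part $U$ along the first column and the part $Q$ orthogonal to it. Then
\[
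w\sim\chi^2_{d+1}(\kappa),\qquad U\sim\chi^2_1,\qquad Q\sim\chi^2_d
\]
are independent. The trace and determinant of $\Xi^{*\prime}\Xi^*$ are $r+x=w+U+Q$ and $rx=wQ$. It follows that $(r-w)(w-x)=wU$, so that $x<w<r$ almost surely, and
\begin{equation}
r=w+\frac{wU}{w-x},\qquad Q=x+\frac{xU}{w-x}.\label{eq:rq}
\end{equation}
These identities lead to counterexamples for both versions of the critical value function.

\begin{thm}
\label{thm:over}
Let $m_W\geq1$.
\begin{enumerate}
\item[(i)] With the tabulated critical values for $\alpha=0.05$ and $d=4$,
\[
NRP(\infty,\ldots,\infty,400)>0.0505.
\]
\item[(ii)] With the exact critical values, for any $\alpha\in(0,1)$ and $d\geq1$,
\[
NRP(\infty,\ldots,\infty,\kappa)>\alpha\quad\text{for all sufficiently large }\kappa.
\]
\end{enumerate}
Both inequalities persist when $\kappa_1,\ldots,\kappa_{p-2}$ are finite and large enough. In both cases the second inequality in (\ref{eq:claim}) fails, and the size of $\phi_{c_{p-1}}$ exceeds $\alpha$.
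\end{thm}

\begin{proof}
For (i), suppose that $w\geq190$ and $x\leq\bar c(r)$. Then $x\leq9.5$ and $w-x\geq0.95w$, so (\ref{eq:rq}) gives $r\leq w+2U$ and
\[
Q\leq T:=9.4+0.00009\,(w+2U)+10U/w.
\]
Hence $\PP(x>\bar c(r))\geq\PP(Q>T)-\PP(w<190)$.

As $w\sim\chi^2_5(400)$, we have $\PP(w<190)\leq\Phi(\sqrt{190}-20)<10^{-9}$, with $\Phi$ the standard normal cdf. Further, $w$ is a mixture of $\chi^2_{5+2N}$ distributions with $N\sim\text{Poisson}(200)$, so
\[
\EE\frac1w=\EE\frac{1}{3+2N}\leq\frac12\,\EE\frac1{N+1}\leq\frac1{400}.
\]
Therefore $\EE T\leq9.4+0.00009\times407+0.025<9.462$. The function $1-G_4(t)=(1+t/2)e^{-t/2}$ is decreasing and convex for $t\geq2$, and $T>2$ is independent of $Q$. By Jensen's inequality,
\[
\PP(Q>T)\geq5.731\,e^{-4.731}>0.05053.
\]
Together with (\ref{eq:cbar}), this proves (i). Part (ii) is proved in Appendix \ref{app:over}.

The regions $\{x>\bar c(r)\}$ and, for the exact version, $\{x>c_{1-\alpha}(r,d)\}$ are open. The statement for finite $\kappa_1,\ldots,\kappa_{p-2}$ thus follows from Proposition \ref{prop:limit} and the portmanteau theorem.
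\end{proof}

The grid for $\kappa_{p-1}$ in HW's simulations ends at $100$, so it does not contain the example in (i).

\subsection{Size Control}
\label{sec:size}

By \citet{James}, the density of $(\hat\kappa_1,\ldots,\hat\kappa_p)$ at $x_1>\ldots>x_p>0$ is proportional to
\begin{equation}
\prod_{i=1}^pf_d(x_i)\prod_{i<j}(x_i-x_j)\;F(x_1,\ldots,x_p),\label{eq:james}
\end{equation}
where $F={}_0F_1\big(\tfrac k2;\tfrac14\diag(\kappa_j),\diag(x_j)\big)$ is the series given in Appendix \ref{app:cond}. Fix $x_1,\ldots,x_{p-1}$ and write $F(x)$ for $F(x_1,\ldots,x_{p-1},x)$. The conditional density of $\hat\kappa_p$ given the other eigenvalues is then proportional to
\begin{equation}
f_d(x)V(x)F(x),\qquad V(x):=\prod_{i<p}(x_i-x),\qquad0<x<x_{p-1}.\label{eq:cond}
\end{equation}
The nuisance parameters enter only through $F$, so it suffices to bound how fast $F$ can grow. Let $a_+^{-1/2}$ denote $a^{-1/2}$ for $a>0$ and zero otherwise, and define\footnote{A standard normal vector is a mixture of uniform vectors on centred balls. For $\xi$ uniform on such a ball in $\mathbb{R}^m$, $\EE(1-\xi'\xi)_+^{-1/2}$ is largest when the radius is one. Hence $1\leq K_m\leq\frac m2B(\frac m2,\frac12)$, with $B$ the beta function.}
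\[
K_m:=\sup_{u\geq0}\EE\left[(1-u\chi^2_m)_+^{-1/2}\right].
\]

\begin{prop}
\label{prop:cond}
Let $\kappa_p=0$. For $0\leq x\leq\tilde x<x_{p-1}$,
\[
\text{(a)}\ \ V(\tilde x)F(\tilde x)\leq V(x)F(x),\qquad
\text{(b)}\ \ V(\tilde x)^{1/2}F(\tilde x)\leq K_{m_W}V(x)^{1/2}F(x).
\]
\end{prop}

\begin{proof}
See Appendix \ref{app:cond}.
\end{proof}

Part (a) suggests dropping the factor $(r-x)^{1/2}$ from (\ref{eq:gkm}). This leaves a truncated chi-square distribution and gives the test
\[
\tilde\phi:=\mathbf{1}\left[\hat\kappa_p>G_d^{-1}\big((1-\alpha)G_d(\hat\kappa_{p-1})\big)\right].
\]

\begin{thm}
\label{thm:size}
Let $m_W\geq1$, $d\geq1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] The NRP of $\tilde\phi$ is at most $\alpha$, and its size equals $\alpha$.
\item[(ii)] With the exact critical values, the NRP of $\phi_{c_{p-1}}$ is at most
\[
\frac{K_{m_W}\alpha}{1-\alpha+K_{m_W}\alpha}.
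\]
\end{enumerate}
Both upper bounds hold conditionally on $\hat\kappa_1,\ldots,\hat\kappa_{p-1}$, for all $\kappa_1,\ldots,\kappa_{p-1}$.
\end{thm}

\begin{proof}
Let $P$ be a continuous law with $1-\alpha$ quantile $c$. Suppose that a second law has density $\lambda$ with respect to $P$, where $\lambda(\tilde x)\leq K\lambda(x)$ whenever $x\leq\tilde x$, and let $\pi$ be its mass above $c$. Integrating this inequality over $x\leq c<\tilde x$ against $P\times P$ gives $(1-\alpha)\pi\leq K\alpha(1-\pi)$, that is, $\pi\leq K\alpha/(1-\alpha+K\alpha)$.

Apply this to (\ref{eq:cond}), with $r=x_{p-1}$. For (i), let $P$ be $\chi^2_d$ truncated to $(0,r)$. Then $\lambda\propto VF$, and $K=1$ by Proposition \ref{prop:cond}(a). For (ii), let $P=\PP_r^*$. Then
\[
\lambda(x)\propto V(x)^{1/2}F(x)\prod_{i\leq p-2}(x_i-x)^{1/2},
\]
and $K=K_{m_W}$ by Proposition \ref{prop:cond}(b), as the last product is non-increasing. Finally, Proposition \ref{prop:limit} with $s=1$ shows that the NRP of $\tilde\phi$ tends to $\alpha$ as $\kappa_{p-1}\to\infty$.
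\end{proof}

The critical value of $\tilde\phi$ lies strictly between the exact $c_{1-\alpha}(\hat\kappa_{p-1},d)$ and $G_d^{-1}(1-\alpha)$. So $\tilde\phi$ is strictly more powerful than the chi-square test, but it gives up part of the power gain reported by HW. To illustrate (ii), $K_2=\sup_{z>0}2ze^{-z^2}\int_0^ze^{t^2}dt\approx1.285$. For $m_W=2$ and every $k$, the nominal 5\% test with exact critical values thus has size above 5\% and below 6.4\%.

Theorem \ref{thm:size} does not use the first inequality in (\ref{eq:claim}). HW deduce that inequality from an ordering of the conditional cdfs of $\hat\kappa_p$ given $\hat\kappa_{p-1}$. Such an ordering is not enough, because the law of $\hat\kappa_{p-1}$ changes too. To see this, let $p>2$ and set all $\kappa_j=0$, so that $F=1$. By (\ref{eq:james}), the density of $(\hat\kappa_{p-1},\hat\kappa_p)$ at $(r,x)$, relative to its density in the limit with $\kappa_{p-1}=0$, is
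\[
\int_{x_1>\ldots>x_{p-2}>r}\ \prod_{i\leq p-2}(x_i-r)(x_i-x)\,d\mu(x_1,\ldots,x_{p-2}),
\]
for a measure $\mu$ that does not depend on $(r,x)$. This ratio decreases in $x$ for fixed $r$, so the conditional cdfs are ordered as HW describe. But for fixed $r+x$ it strictly increases in $x/r$, and $x/r$ is independent of $r+x$ under the limit law. For the critical value function $\theta r$, with $0<\theta<1$, the first inequality in (\ref{eq:claim}) is therefore reversed. Any proof of it must use the particular shape of $c_{1-\alpha}$.

\section{Concluding Remarks}
\label{sec:conc}

HW's reduction to a $2\times2$ Wishart matrix follows from one matrix inversion. Their size theorem fails in that $2\times2$ problem, with tabulated and with exact critical values. Their idea of conditioning on the second-smallest eigenvalue is nevertheless valid: with truncated chi-square critical values it gives exact size for all $\alpha$, $k$ and $m_W$. We leave open whether the first inequality in (\ref{eq:claim}) holds for the GKM critical values. If it does, the size of $\phi_{c_{p-1}}$ for any $m_W$ equals that of the GKM test for $m_W=1$ and the same $d$.

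\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Proof of Theorem \ref{thm:over}(ii)}
\label{app:over}

Given $w$, the change of variables $Q=rx/w$, $U=(r-w)(w-x)/w$ has Jacobian $(r-x)/w$. So $(r,x)$ has conditional density proportional to
\[
f_d(r)f_d(x)(r-x)\{(r-w)(w-x)\}^{-1/2},\qquad0<x<w<r.
\]
Given $(w,r)$, the density of $x$ with respect to $\PP_r^*$ is thus $h/\EE_r^*h$, where
\[
h(x)=\left(\frac{r-x}{w-x}\right)^{1/2}\ \text{ for }x<w,\qquad h(x)=0\ \text{ for }x\geq w.
\]
With $c=c_{1-\alpha}(r,d)$, this gives
\begin{equation}
\PP(x>c\mid w,r)-\alpha=\frac{\EE_r^*\left[(\mathbf{1}[x>c]-\alpha)(h(x)-h(c))\right]}{\EE_r^*h}.\label{eq:excess}
\end{equation}
The over-rejection arises because $h$ is increasing on $(0,w)$, while the cut-off at $w$ has only an exponentially small effect.

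Let $\kappa\to\infty$, and write $e_\kappa$ for any deterministic bound of the form $Ce^{-\epsilon\kappa}$ with $C,\epsilon>0$. Since $r\leq w+U+Q$, the event $\mathcal{E}=\{\kappa/2\leq w<r\leq2\kappa\}$ has probability at least $1-e_\kappa$. The following statements hold uniformly on $\mathcal{E}$ for large $\kappa$.

First, $\PP_r^*$ converges in total variation to $\chi^2_d$, and $c\to G_d^{-1}(1-\alpha)$, so $c<w/2$. The density of $\PP_r^*$ is at most $2f_d$. Next, $1\leq h\leq\sqrt8$ on $(0,w/2]$. On $(w/2,w)$ we have $f_d\leq e_\kappa$, and $\int_0^wh\leq2\sqrt{rw}\leq4\kappa$. Hence $1/2\leq\EE_r^*h\leq3$. Finally, $r-w\geq U$ by (\ref{eq:rq}), so for $x<w$,
\[
\frac{dh}{dx}=\frac{r-w}{2(r-x)^{1/2}(w-x)^{3/2}}\geq\frac{U}{8\kappa^2}.
\]

The integrand in (\ref{eq:excess}) is therefore at least $\min(\alpha,1-\alpha)\,|x-c|\,U/(8\kappa^2)$ for $x<w$. It is at least $-\sqrt8$ on $\{x\geq w\}$, a set of $\PP_r^*$-probability at most $e_\kappa$. So on $\mathcal{E}$, (\ref{eq:excess}) is at least $aU/\kappa^2-e_\kappa$, for some $a=a(\alpha,d)>0$. Taking expectations,
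\[
NRP(\infty,\ldots,\infty,\kappa)-\alpha\geq a\,\EE[U\mathbf{1}_{\mathcal{E}}]/\kappa^2-e_\kappa.
\]
As $\EE[U\mathbf{1}_{\mathcal{E}}]\to1$, this is positive for all large $\kappa$.\qed

\subsection{Conditional Distribution of the Smallest Eigenvalue}
\label{app:cond}

Here we prove Proposition \ref{prop:cond}, writing $m=m_W=p-1$. For a partition $\eta=(\eta_1\geq\ldots\geq\eta_p\geq0)$ of $|\eta|$, let $C_\eta$ be the zonal polynomial and put $\varphi_\eta(S)=C_\eta(S)/C_\eta(I_p)$. This is a homogeneous polynomial of degree $|\eta|$ in the eigenvalues of the symmetric $p\times p$ matrix $S$. We use two published facts.

\begin{enumerate}
\item[(Z1)] \citep[Chapter XI]{FK}. Let $S_{[j]}$ be the leading $j\times j$ block of $S$, and let $\Delta_\eta(S)=\prod_j(\det S_{[j]})^{\eta_j-\eta_{j+1}}$, with $\eta_{p+1}=0$. Then $\varphi_\eta(S)=\EE\,\Delta_\eta(H'SH)$, where $H$ is uniformly distributed on the $p\times p$ orthogonal matrices.
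\item[(Z2)] (\citealp{OO}; for the sign, \citealp{Sahi} or \citealp{Mayerhofer}). We have $\varphi_\eta(I_p+S)=\sum_\nu\binom\eta\nu\varphi_\nu(S)$, where the sum is over partitions with $\nu_j\leq\eta_j$ for all $j$, and $\binom\eta\nu\geq0$.
\end{enumerate}

The function $F$ in (\ref{eq:james}) is
\[
F(x_1,\ldots,x_p)=\sum_\eta\frac{C_\eta(\kappa_1/4,\ldots,\kappa_p/4)}{(k/2)_\eta\,|\eta|!}\,\varphi_\eta(x_1,\ldots,x_p).
\]
The generalised Pochhammer symbols $(k/2)_\eta$ are positive because $k\geq p$, and $C_\eta(I_p)>0$. By (Z1) the coefficients are non-negative, and when $\kappa_p=0$ they vanish unless $\eta_p=0$. It is therefore enough to prove Proposition \ref{prop:cond} with $F$ replaced by a single $\varphi_\eta$ with $\eta_p=0$. We first work at $x=0$.

\begin{lem}
\label{lem:zonal}
Let $\eta_p=0$, let $D=\diag(\delta_1,\ldots,\delta_m)$ be positive definite, and put $g(t)=\varphi_\eta(\delta_1,\ldots,\delta_m,t)$, with derivative $\dot g$. For $0\leq t<\min_i\delta_i$,
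\[
\text{(a)}\ \ \dot g(0)\leq\tr(D^{-1})\,g(0),\qquad
\text{(b)}\ \ \det(I_m-tD^{-1})^{1/2}g(t)\leq K_m\,g(0).
\]
\end{lem}

\begin{proof}
Write the first $m$ rows of $H$ as $(A,v)$, with $A$ square. Then $AA'=I_m-vv'$, and $v$ consists of the first $m$ coordinates of a uniform unit vector in $\mathbb{R}^{m+1}$. As $\eta_p=0$, $\Delta_\eta$ involves only the leading $m\times m$ block of $H'\diag(D,t)H$. This block is $tI_m+A'(D-tI_m)A$, and it has the same eigenvalues as
\[
D-zz',\qquad z=(D-tI_m)^{1/2}v.
\]
We may replace $H$ in (Z1) by $H\diag(O,1)$, with $O$ an independent uniform $m\times m$ orthogonal matrix. The average over $O$ depends on the block only through its eigenvalues, so $g(t)=\EE\,\Delta_\eta(O'(D-zz')O)$.

Write $O'DO=LL'$ with $L$ lower triangular. The matrix $R=(L'L)^{-1}$ has the same eigenvalues as $D^{-1}$. We have $O'(D-zz')O=L(I_m-\xi\xi')L'$ with $\xi=L^{-1}O'z$. Given $O$, the vector $\xi$ is distributed as $(I_m-tR)^{1/2}v$, because $v$ is spherically symmetric and $L^{-1}O'(D-tI_m)O(L')^{-1}=I_m-tR$. Since $L$ is lower triangular, the leading minors factorise, and
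\begin{equation}
g(t)=\EE\left[\Delta_\eta(O'DO)\,g_R(t)\right],\qquad g_R(t):=\EE_v\,\psi\big((I_m-tR)^{1/2}v\big),\label{eq:rep}
\end{equation}
where
\[
\psi(\xi)=\prod_{j=1}^m(1-\xi_1^2-\ldots-\xi_j^2)^{\eta_j-\eta_{j+1}}.
\]
The weight $\Delta_\eta(O'DO)$ is positive and does not depend on $t$. So it suffices to prove (a) and (b) for $g_R$, with $R$ in place of $D^{-1}$.

(a) As $\psi$ is even in each coordinate, the off-diagonal terms have mean zero, and
\[
\dot g_R(0)=\sum_{i=1}^mR_{ii}\,\EE\left[-\tfrac12v_i\,\partial_i\psi(v)\right].
\]
Condition on the coordinates of $v$ other than $v_i$, and put $\rho^2=1-\sum_{j\neq i}v_j^2$. Then $v_i=\rho\sin\theta$ with $\theta$ uniform. Each factor $1-v_1^2-\ldots-v_j^2$ is a non-negative constant, plus $\rho^2-v_i^2$ if $j\geq i$. Hence $\psi$ is a non-negative combination of the powers $(\rho^2-v_i^2)^\ell$, $\ell=0,1,\ldots$. The constant term has zero derivative. For $\ell\geq1$, integration by parts gives
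\[
\EE\left[-\tfrac12v_i\,\partial_i(\rho^2-v_i^2)^\ell\right]
=\ell\rho^{2\ell}\,\EE\left[\sin^2\theta\cos^{2\ell-2}\theta\right]
=\frac{\ell}{2\ell-1}\,\EE(\rho^2-v_i^2)^\ell.
\]
As $\ell/(2\ell-1)\leq1$ and $R_{ii}>0$, we obtain $\dot g_R(0)\leq\tr(R)\,g_R(0)$.

(b) The density of $v$ is proportional to $(1-v'v)_+^{-1/2}$. Up to a constant factor, $\det(I_m-tR)^{1/2}g_R(t)$ therefore equals
\[
\int\psi(\xi)\left(1-\xi'(I_m-tR)^{-1}\xi\right)_+^{-1/2}d\xi.
\]
Put $\xi=\sqrt\sigma\,\omega$ and fix the unit vector $\omega$. Then $\omega'(I_m-tR)^{-1}\omega=1+u$ with $u\geq0$, and $u=0$ when $t=0$. Each factor of $\psi$ has the form $1-b\sigma=(1-b)+b(1-\sigma)$ with $0\leq b\leq1$. So $\psi$ is a non-negative combination of the powers $(1-\sigma)^\ell$, with coefficients that do not depend on $t$. It remains to show that $J_\ell(u)\leq K_mJ_\ell(0)$, where
\begin{align*}
J_\ell(u)&:=\int_0^1\sigma^{m/2-1}(1-\sigma)^\ell\left(1-(1+u)\sigma\right)_+^{-1/2}d\sigma\\
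&\phantom{:}=\int_0^\infty\frac{\tau^{m/2-1}}{(1+\tau)^{\ell+(m+1)/2}}\,(1-u\tau)_+^{-1/2}\,d\tau,
\end{align*}
by the substitution $\sigma=\tau/(1+\tau)$. The fraction is proportional to the density of a ratio $\chi^2_m/\chi^2_{2\ell+1}$ of independent variables. Hence
\[
J_\ell(u)/J_\ell(0)=\EE\left[\left(1-u\chi^2_m/\chi^2_{2\ell+1}\right)_+^{-1/2}\right]\leq K_m,
\]
by conditioning on the denominator.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cond}]
Let $\eta_p=0$, fix $0\leq x<x_m$, and put $\delta_i=x_i-x$. By (Z2) and homogeneity,
\[
\varphi_\eta(x_1,\ldots,x_m,x+t)=\sum_\nu\binom\eta\nu x^{|\eta|-|\nu|}\,\varphi_\nu(\delta_1,\ldots,\delta_m,t).
\]
The sum is finite, its coefficients are non-negative, and every $\nu$ in it has $\nu_p=0$. As a function of $t$, the left side thus satisfies both inequalities of Lemma \ref{lem:zonal}. Since $\tr(D^{-1})=-d\log V(x)/dx$, the first says that $V(x)\varphi_\eta(x_1,\ldots,x_m,x)$ has a non-positive derivative at every $x$, which gives (a). Since $\det(I_m-tD^{-1})=V(x+t)/V(x)$, the second, with $t=\tilde x-x$, gives (b).
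\end{proof}

\end{document}
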